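\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Var}{\operatorname{Var}}

\title{Which Solvers Inherit the Privacy of Objective Perturbation?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The privacy proof for objective perturbation concerns an exact minimizer. Watkins and Arora showed that a late iterate of fixed-step gradient descent can be released in its place, with no further noise. We ask whether this is true of solvers that choose their own steps and stopping time. The answer separates two textbook versions of one algorithm. Armijo backtracking along the normalized gradient converges linearly, yet on a smoothed support vector machine every iterate after the first exposes a record that the exact minimizer ignores. Armijo backtracking along the gradient itself is private. At gradient tolerance $\gamma$, its total variation distance from the exact mechanism is a Gaussian tail plus $O(\gamma^{1-s})$, for every $s>0$. The same bound holds for BFGS and Newton's method. These guarantees apply to smooth losses, including the logistic loss, when the line-search constants and the tolerance are drawn at random and published. Without such draws, we show that any algebraic program that reaches tolerance $\gamma$ in $o(\log(1/\gamma))$ operations inherits privacy as $\gamma\to0$, and that $O(\log(1/\gamma))$ operations do not ensure it.
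\end{abstract}

\section{Introduction}

Objective perturbation protects a dataset $S$ by tilting a regularized empirical risk $F_S$ with a random vector $z$ and publishing
\[
 w_S^*(z)=\arg\min_w\,\{F_S(w)+\langle z,w\rangle\}
\]
\citep{cms,kst}. No iterative solver returns this point. The usual repair is to stop when the gradient is small and hide the remaining error under a second noise vector \citep{amp,bftt}. \citet{wa} recently removed the second noise for one solver. They proved that gradient descent, with a fixed step size and a fixed, sufficiently large number of steps, nearly attains the privacy certificate of the exact minimizer.

Is this a property of convergent solvers in general? Solvers in common use have line searches, curvature estimates and stopping tests. Their output is a discontinuous function of $z$ and need not be injective, so the diffeomorphism on which Watkins and Arora rely is unavailable. To our knowledge, privacy of the unmodified output had been neither proved nor disproved for any of the line-search methods considered here.

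We study the residual of the output $\hat w$,
\[
 \xi(z)=\nabla F_S(\hat w)+z,\qquad\text{for which}\qquad \hat w=w_S^*\bigl(z-\xi(z)\bigr).
\]
Every solver is thus the exact mechanism run on altered noise. Convergence makes $\xi$ small, but a small alteration can move all the noise onto a null set that depends on the data. We show that privacy follows when the \emph{variation} of $\xi$ along lines is small. This variation is roughly the tolerance times the number of pieces into which the solver cuts a line. The task is to show that the pieces multiply more slowly than the error shrinks.

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{A convergent solver that never becomes private} (Theorem~\ref{thm:neg}). For backtracking along the normalized gradient, at the usual noise level $\sigma=O(1/n)$, two neighboring datasets can be distinguished with error $e^{-\Omega(n^2)}$ from any single iterate after the first. The attack survives output noise that is a small multiple of the optimization error bound.

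\item \textbf{Privacy for backtracking gradient descent, BFGS and Newton's method} (Theorem~\ref{thm:pos}). Stopped at tolerance $\gamma$, each is within total variation distance
\[
 e^{-u^2/2}+C_s\,d^3(1+u)\,\gamma^{1-s}/\sigma
\]
of the exact mechanism, for every $s\in(0,1)$. Here $u$ is a truncation parameter, and $C_s$ does not depend on $n$. The trial step of gradient descent may be arbitrarily large, so the updates need not be contractions.

\item \textbf{Fast convergence implies privacy} (Theorems~\ref{thm:free} and~\ref{thm:prog}). For a general class of smooth adaptive solvers, and for arbitrary algebraic programs, the number of pieces grows at most exponentially. Superlinear convergence therefore suffices for privacy. Linear convergence does not.
\end{itemize}

Section~\ref{sec:setup} defines the solvers, Section~\ref{sec:results} gives the results with proof sketches, and Section~\ref{sec:disc} discusses their limits. Full proofs are in Appendices~\ref{app:transfer}--\ref{app:neg}.

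\section{Related work}

\paragraph{Objective perturbation.}
The exact mechanism was analyzed by \citet{cms} and \citet{kst}. \citet{rkw} corrected and sharpened the Gaussian analysis for generalized linear models (GLMs). The guarantees of \citet{amp}, \citet{bftt} and \citet{cc} for inexact solutions use output noise. The closest work is \citet{wa}, whose certificate is explicit and needs only a Lipschitz Hessian. We borrow their idea of freezing the Hessian, but use it to count the branches of a line search. Our attack tests membership in the support of the output, as does the floating-point attack of \citet{mironov}. Here the leak is present in exact arithmetic.

\paragraph{Differentiating through solvers.}
\citet{griewank} prove convergence of parameter derivatives for contractive iterations and for a class of secant methods. \citet{mo} treat time-varying updates. Derivative bounds alone do not give privacy, because they say nothing about the jumps where a solver changes branch.

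\paragraph{Image measures.}
Uniform closeness of two maps does not control the total variation distance between their image measures; see \citet{grb} for examples. Bounds for polynomial and Sobolev maps are given by \citet{davydov} and \citet{kz}. To allow jumps, we use Lipschitz truncation by a maximal function, as in \citet{af}.

\paragraph{Counting pieces.}
Our subdivision of smooth curves is a one-dimensional form of the method of \citet{yomdin}. We apply it to residuals rescaled by their own size, where the update rule is singular. The count for programs follows \citet{benor}. The convergence estimate for BFGS is the argument of \citet{bn}, repeated to make its constants uniform.

\section{Setup}\label{sec:setup}

\subsection{Notation and assumptions}

Norms are Euclidean for vectors and operator norms for linear and multilinear maps. We write $\Var_I$ for the variation of a function on an interval $I$. Datasets have $n$ records, and neighbors differ in one record. All arithmetic is exact. The constants in the following assumptions are common to all datasets.

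\begin{assumption}[Curvature]\label{a1}
$F_S\in C^2(\R^d)$, $\mu\Id\preceq\nabla^2F_S\preceq L\,\Id$ with $\mu>0$, and $\|\nabla F_S(0)\|\le L_0$.
\end{assumption}

\begin{assumption}[Smoothness]\label{a2}
$F_S\in C^\infty$, and $\|\nabla^jF_S\|\le M_j$ for every $j\ge3$.
\end{assumption}

Put $\kappa=L/\mu$. The main example is the GLM
\begin{equation}\label{eq:glm}
 F_S(w)=\frac1n\sum_{i=1}^n\ell(\langle x_i,w\rangle,y_i)+\frac\mu2\|w\|^2,\qquad\|x_i\|\le1.
\end{equation}
Both assumptions hold if $\ell$ is convex and each of its derivatives is bounded, as for the logistic loss.

The perturbation is $Z\sim\mathcal N(0,\sigma^2\Id)$. Fix $u\ge0$ and $R\ge\sigma(\sqrt d+u+1)$, and let $\Omega=\{z:\|z\|<R\}$. A \emph{chord} is the intersection of $\Omega$ with a line parallel to a coordinate axis.

The privacy profile of a mechanism at $\epsilon$ is the least $\delta$ for which it is $(\epsilon,\delta)$-differentially private. Let $\delta^*(\epsilon)$ be the profile of $w_S^*(Z)$. For \eqref{eq:glm} with $|\ell'|\le L_1$, $0\le\ell''\le L_2$ and $\ell''$ Lipschitz, the limiting certificate of \citet{wa} gives
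\begin{equation}\label{eq:exact}
 \delta^*(\epsilon)\le\sqrt{\tfrac2\pi}\,\frac G\sigma\,e^{-\sigma^2(\epsilon-\epsilon_\infty)^2/(2G^2)}
 \quad\text{for }\epsilon>\epsilon_\infty=\frac{G^2}{2\sigma^2}+\log\Bigl(1+\frac{L_2}{n\mu}\Bigr),
\end{equation}
where $G=2L_1/n$. For fixed $\epsilon,\delta,\mu$ and large $n$, noise $\sigma=O(1/n)$ therefore suffices.

\subsection{The solvers}

Write $f=F_S+\langle z,\cdot\rangle$ and $g_k=\nabla f(w_k)$. Starting at $w_0=0$, a backtracking solver sets $w_{k+1}=w_k+\alpha_kp_k$, where $\alpha_k$ is the first of $1,\frac12,\frac14,\dots$ that passes the Armijo test
\begin{equation}\label{eq:armijo}
 f(w_k+\alpha p_k)\le f(w_k)+c_k\,\alpha\,\langle g_k,p_k\rangle .
\end{equation}
If $g_k=0$, the iterate stays where it is. We consider four directions.
\begin{itemize}
\item \emph{Normalized descent}: $p_k=-4g_k/\|g_k\|$. The trial length $4$ is a convenient choice of units.
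\item \emph{Gradient descent}: $p_k=-\bar\eta g_k$, for any fixed $\bar\eta>0$.
\item \emph{Newton's method}: $p_k=-\nabla^2F_S(w_k)^{-1}g_k$.
\item \emph{BFGS}: $p_k=-B_k^{-1}g_k$, with $B_0=\Id$ and
\begin{equation}\label{eq:bfgs}
 B_{k+1}=B_k-\frac{B_kp_kp_k^\top B_k}{p_k^\top B_kp_k}+\frac{\bar H_kp_kp_k^\top\bar H_k}{p_k^\top\bar H_kp_k}.
\end{equation}
Here $\bar H_k$ is the mean Hessian on $[w_k,w_{k+1}]$, so $\bar H_kp_k=(g_{k+1}-g_k)/\alpha_k$.
\end{itemize}

Fix $0<c_-<c_+<\frac12$ and $\gamma\in(0,1]$. We draw each $c_k$ uniformly from $[c_-,c_+]$ and $\hat\gamma$ uniformly from $[\gamma/2,\gamma]$, independently of each other and of $Z$. The output $\hat w$ is the first iterate with $\|g_k\|\le\hat\gamma$. The draws $\omega=(\hat\gamma,c_0,c_1,\dots)$ are \emph{published} with $\hat w$, so they hide nothing. They only prevent a dataset from being tuned to sit on a threshold.

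Let $\hat\delta(\epsilon)$ be the profile of $(\hat w,\omega)$. Let $\Delta$ be the supremum over $S$ of the total variation distance between $(\hat w,\omega)$ and $(w_S^*(Z),\omega)$. Replacing one law by the other on both sides of the privacy inequality gives
\begin{equation}\label{eq:inherit}
 \hat\delta(\epsilon)\le\delta^*(\epsilon)+(1+e^\epsilon)\Delta .
\end{equation}

\section{Main results}\label{sec:results}

We begin with the four solvers, continue with the general estimates behind the positive result, and end with utility.

\subsection{Privacy}

A \emph{smoothed hinge} is a loss $\ell(t,y)=\varphi(yt)$, where $\varphi$ is convex, $\varphi''$ is Lipschitz, $\varphi'=-1$ on $(-\infty,\frac12]$, and $\varphi'=0$ on $[\frac32,\infty)$. It may be piecewise polynomial, as in \citet{cms}, or $C^\infty$, in which case Assumption~\ref{a2} holds.

\begin{theorem}[Normalized descent does not become private]\label{thm:neg}
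Take \eqref{eq:glm} with a smoothed hinge, $d=2$ and $\mu=1/200$. Put $\pi_\sigma=e^{-\mu^2/(200\sigma^2)}$. There are absolute constants $n_0$ and $C$ such that, for every $n\ge n_0$, one pair of neighbors $S,S'$ witnesses all of the following, for every value of $\omega$.
\begin{enumerate}
\item $w_S^*(Z)=w_{S'}^*(Z)$ with probability at least $1-\pi_\sigma$.
\item If normalized descent releases $w_N$ for any $N\ge2$, or $\hat w$ for any $\gamma<\mu/2$, then
\[
 \hat\delta(\epsilon)\ge1-(1+e^\epsilon)\pi_\sigma\qquad\text{for every }\epsilon\ge0 .
\]
\item If $\hat w$ is moved before release, by any rule, a distance at most $\beta\gamma/\mu$, then
\[
 \liminf_{\gamma\to0}\hat\delta(\epsilon)\ge1-\pi_\sigma-e^\epsilon\bigl(\pi_\sigma+16\beta+Cn^{-2}\bigr).
\]
\end{enumerate}
\end{theorem}

The distance from $\hat w$ to the exact minimizer is at most $\gamma/\mu$. Item 3 shows that for this solver, output noise of that order is necessary.

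\begin{proof}[Proof sketch]
Without the extra record, the iterates move along a ray by dyadic lengths, so their norms are dyadic rationals. The extra record bends the first step and has zero gradient afterwards. The bend does not change the limit, but it almost surely keeps every later norm off the dyadic rationals.
\end{proof}

Removing the normalization reverses the conclusion.

\begin{theorem}[Three solvers that inherit privacy]\label{thm:pos}
Let Assumptions~\ref{a1} and~\ref{a2} hold, and let $s\in(0,1)$. For gradient descent, BFGS and Newton's method, and every $\gamma\in(0,1]$,
\[
 \Delta\le e^{-u^2/2}+C_s\,d^3(1+u)\,\frac{\gamma^{1-s}}\sigma .
\]
The constant $C_s$ depends only on $s,\mu,L,L_0,R,\bar\eta,c_\pm$, finitely many $M_j$, and, for BFGS alone, on $d$.
\end{theorem}

\begin{proof}[Proof sketch]
BFGS and Newton's method converge superlinearly, so Theorem~\ref{thm:free} below applies. Gradient descent needs more, since its exponentially many step sequences could outweigh its linear rate. With the Hessian frozen, the steps commute, and a block of $m$ steps produces only polynomially many different maps. We show that the true solver, on average, cuts a line only slightly more often than this model does.
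\end{proof}

\begin{remark}[The exponent cannot exceed one]
Take $d=1$, $F_S(w)=\frac\mu2w^2-\mu w$ and $\bar\eta=1/(2\mu)$, with $\gamma\le\min\{\sigma,\mu/3\}$. Gradient descent has $g_k=2^{-k}(z-\mu)$, so $\xi(z)\le-\gamma/4$ for $z<\mu-\gamma$. Hence $Z-\xi(Z)\le0$ forces $Z\le-\gamma/4$, and $\Delta\ge\Pr[-\gamma/4<Z\le0]\ge\gamma/(11\sigma)$.
\end{remark}

\subsection{The residual has small variation}

All our positive results pass through one inequality. It holds for any Borel output $\hat w(z,\omega)$.

\begin{theorem}[Variation controls privacy]\label{thm:transfer}
Let Assumption~\ref{a1} hold. Suppose that, for every dataset, $\|\xi\|\le V$ on $\Omega$ and $\E_\omega\Var_I\xi\le V$ on every chord $I$. Then, with an absolute constant $C$,
\[
 \Delta\le e^{-u^2/2}+Cd^3(1+u)V/\sigma .
\]
\end{theorem}

\begin{proof}[Proof sketch]
Discard the points where the maximal function of $D\xi$ is large. On the rest, $\xi$ is $\frac12$-Lipschitz. There $z\mapsto z-\xi(z)$ is injective and nearly preserves Gaussian measure.
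\end{proof}

We bound the variation for two classes of solvers. In the first, the step is proportional to the size of the gradient.

\begin{definition}\label{def:free}
Write $g_k=\lambda_kv_k$ with $\lambda_k=\|g_k\|>0$. Let $B_k$ be an auxiliary state in a finite-dimensional normed space, with $B_0$ independent of $z$, and put $X_k=(w_k,v_k,\lambda_k,B_k)$. A \emph{scale-free solver} compares $h_1(X_k),\dots,h_q(X_k)$ with $c_k$, selects an index $i$ from the outcomes, and sets
\[
 w_{k+1}=w_k+\lambda_k\phi_i(X_k),\qquad B_{k+1}=\Psi_i(X_k).
\]
The maps may depend on $S$ but not on $z$. Each $h_j$, and the selected $\phi_i$ and $\Psi_i$, must be smooth near $X_k$. Their derivatives of each order at $X_k$, as well as $\lambda_k$ and $\phi_i(X_k)$, must be bounded uniformly in $S$, $z\in\Omega$, $\omega$ and $k$. The solver starts and stops as in Section~\ref{sec:setup}, and $\hat w=0$ if it never stops.
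\end{definition}

Let $N(\gamma)$ be an upper bound, uniform in $S$, $z\in\Omega$ and $\omega$, on the first $k$ with $\|g_k\|\le\gamma/2$.

\begin{theorem}[Scale-free solvers]\label{thm:free}
Let Assumptions~\ref{a1} and~\ref{a2} hold. For every scale-free solver and $s\in(0,1)$,
\[
 \Delta\le e^{-u^2/2}+C_s^{N(\gamma)+1}d^3(1+u)\,\gamma^{1-s}/\sigma ,
\]
where $C_s$ depends only on $s,q,R,c_\pm$ and the bounds in the assumptions and in Definition~\ref{def:free}.
\end{theorem}

The second class needs no public draws and no smoothness beyond Assumption~\ref{a1}. An \emph{algebraic program} reads $z$ and executes instructions $+,-,\times,\div,\sqrt{\ \ }$ and three-way branches on signs. The program and its real constants may depend on $S$ in any way.

\begin{theorem}[Arbitrary programs]\label{thm:prog}
Let Assumption~\ref{a1} hold. Suppose that, for every $S$ and $z\in\Omega$, an algebraic program computes $\hat w$ and its residual in at most $T\ge d$ instructions, and that $\|\xi\|\le\gamma$. Then, with an absolute constant $C$,
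\[
 \Delta\le e^{-u^2/2}+2^{CT}(1+u)\,\gamma/\sigma .
\]
If $\exp$ and $\log$ are also allowed, the bound holds with $2^{CT^2}$ in place of $2^{CT}$.
\end{theorem}

For fixed $n$ and $d$, Lemma~\ref{lem:conv} makes the last term $\gamma^{1-o(1)}$ for BFGS on a piecewise polynomial smoothed hinge, and for Newton's method on the logistic loss. In both cases the Armijo constant and the tolerance may be fixed numbers.

\begin{remark}[Linear convergence is the boundary]\label{rem:boundary}
For algebraic programs the last term vanishes as $\gamma\to0$ whenever $T=o(\log(1/\gamma))$. On a piecewise polynomial smoothed hinge, normalized descent can be run with $T=O(\log(1/\gamma))$ (Appendix~\ref{app:neg}). By Theorem~\ref{thm:neg}, the $o$ cannot be replaced by $O$.
\end{remark}

\subsection{Utility}

\begin{corollary}[Calibration]\label{cor:cal}
In the setting of Theorem~\ref{thm:pos}, let $\epsilon\le1$ and $\delta^*(\epsilon)\le\delta/2$, for example by \eqref{eq:exact}. Choose $u=\sqrt{2\log(16/\delta)}$ and $\gamma\le1$ with
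\[
 \gamma^{1-s}\le\frac{\sigma\delta}{16\,C_s\,d^3(1+u)} .
\]
Then $(\hat w,\omega)$ is $(\epsilon,\delta)$-differentially private, and $\E F_S(\hat w)-\min F_S\le(\sigma\sqrt d+\gamma)^2/(2\mu)$.
\end{corollary}

\begin{proof}
We have $\Delta\le\delta/8$ and $1+e^\epsilon\le4$, so \eqref{eq:inherit} gives privacy. The solvers stop for every $z$, by Lemma~\ref{lem:conv} with $R$ arbitrary. Strong convexity bounds the excess risk by $\|\nabla F_S(\hat w)\|^2/(2\mu)=\|\xi-Z\|^2/(2\mu)$.
\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{Convergence and privacy}

The table compares the four solvers as $\gamma\to0$, with Gaussian tails omitted. The first two rows have the same order of convergence, the same search direction and the same acceptance test. They differ only in whether the line search halves a step length or a step size.

\begin{center}\small
\begin{tabular}{lll}
\toprule
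Solver & Iterations & Additional $\delta$\\
\midrule
Normalized descent & $O(\log(1/\gamma))$ & can be close to $1$\\
Gradient descent & $O(\log(1/\gamma))$ & at most $\gamma^{1-o(1)}$\\
BFGS & $O(\log(1/\gamma)/\log\log(1/\gamma))$ & at most $\gamma^{1-o(1)}$\\
Newton's method & $O(\log\log(1/\gamma))$ & at most $\gamma^{1-o(1)}$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{The role of the assumptions}

GLM structure is used only to bound $\delta^*$, so any better analysis of the exact mechanism carries over through \eqref{eq:inherit}. Higher derivatives limit how often a residual can oscillate. The public draws limit how often a test can cross its threshold. We do not know whether the draws can be removed for gradient descent or BFGS on the logistic loss. Our results also leave L-BFGS open, since we have neither superlinear convergence nor commuting steps for it.

\subsection{Computational cost}

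Fix $d$ and the problem constants, and let $\sigma$ and $\delta$ be inverse polynomials in $n$. Corollary~\ref{cor:cal} then takes $O(\log n)$ iterations of gradient descent, $O(\log n/\log\log n)$ of BFGS, or $O(\log\log n)$ of Newton's method. Each iteration makes boundedly many Armijo trials. We have not evaluated $C_s$, and the proof makes it very large. The theorems identify the solvers and the power of $\gamma$; unlike the bound of \citet{wa}, they do not supply a numerical certificate.

\appendix

\section{From variation to privacy}\label{app:transfer}

The labels (E1)--(E5) refer to Appendix~\ref{app:ext}.

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Fix $S$. Since $\hat w=w_S^*(Z-\xi(Z))$, it suffices to bound the distance between $Z-\xi(Z)$ and $Z$ for each $\omega$, and then average. Let $p$ be the density of $Z$, and set
\[
 r_u=\sigma(\sqrt d+u),\qquad h=8dV,\qquad\vartheta=(\sqrt d+u+1)h/\sigma .
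\]
We may assume $\vartheta\le1$, since otherwise the claimed bound exceeds $1$ for $C\ge16$. Then $h\le\sigma/2$, and
\begin{equation}\label{eq:flat}
 \|x\|\le r_u,\ \ \|y-x\|\le h\quad\Longrightarrow\quad y\in\Omega,\ \ p(y)\ge e^{-\vartheta}p(x).
\end{equation}
By (E1), $\xi\in BV(\Omega)$ for almost every $\omega$. On a chord, $p$ is at most $1/\sigma$ times the Gaussian density of the other $d-1$ coordinates. Hence $W=\int_\Omega p\,d|D\xi|$ satisfies $\E_\omega W\le dV/\sigma$. Fix $\omega$ with $\xi\in BV(\Omega)$.

\emph{The discarded set.} For $\|x\|\le r_u$, let
\[
 M(x)=\sup_{0<\varrho\le h}\frac{|D\xi|(B(x,\varrho))}{|B(x,\varrho)|}.
\]
If $p(x)>a$, these balls lie in $\Omega\cap\{p>a/e\}$ by \eqref{eq:flat}. So (E2) gives
\[
 \bigl|\{\|x\|\le r_u:\ p(x)>a,\ M(x)>\tfrac1{10d}\}\bigr|\le Cd^2\,|D\xi|(\Omega\cap\{p>a/e\}).
\]
Let $\mathcal G$ be the set of Lebesgue points $x$ of $\xi$ with $\|x\|\le r_u$ and $M(x)\le1/(10d)$. Integrating over $a>0$ and using (E3), we get
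\[
 \Pr[Z\notin\mathcal G]\le e^{-u^2/2}+Cd^2W .
\]

\emph{A Lipschitz bound.} Let $\xi_\varrho(x)$ be the mean of $\xi$ on $B(x,\varrho)$. Its weak derivatives in $x$ and in $\varrho$ are bounded in norm by $|D\xi|(B(x,\varrho))/|B(x,\varrho)|$. For smooth $\xi$ this follows by differentiating the mean of $\xi(x+\varrho\,\cdot)$ over the unit ball, and in general by mollification. In particular, $\|\xi_\varrho(x)-\xi(x)\|\le\varrho M(x)$ for $x\in\mathcal G$ and $\varrho\le h$.

Take $x,y\in\mathcal G$ with $0<\|x-y\|\le4V$, and put $\varrho=d\|x-y\|$. Every ball of radius $\varrho$ centered within $\|x-y\|$ of $x$ lies in $B(x,(1+1/d)\varrho)$, whose radius is at most $h$. Therefore
\[
 \|\xi(x)-\xi(y)\|\le\varrho M(x)+(1+1/d)^dM(x)\|x-y\|+\varrho M(y)\le\frac{2d+3}{10d}\|x-y\|\le\frac12\|x-y\|.
\]
If $\|x-y\|>4V$, the same conclusion follows from $\|\xi\|\le V$.

\emph{Change of variables.} By Kirszbraun's theorem, $\xi|_{\mathcal G}$ has a $\frac12$-Lipschitz extension $\tilde\xi$ to $\R^d$. The map $\Phi(z)=z-\tilde\xi(z)$ is injective. By (E1), almost everywhere on $\mathcal G$,
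\[
 |\det D\Phi|\ge(1-\|\nabla\xi\|)^d\ge1-d\|\nabla\xi\|.
\]
For a Borel set $E$, put $A=\mathcal G\cap\Phi^{-1}(E)$. The area formula and \eqref{eq:flat} give
\[
 \Pr[Z\in E]\ge\int_Ap(\Phi(z))\,|\det D\Phi(z)|\,dz\ge\Pr[Z\in A]-\vartheta-dW .
\]
Thus $\Pr[Z-\xi(Z)\in E]-\Pr[Z\in E]\le e^{-u^2/2}+Cd^2W+\vartheta$. Take the supremum over $E$ and average over $\omega$.
\end{proof}

\section{Counting pieces}\label{app:count}

\subsection{Subdivision}

Fix $s\in(0,1)$ and an integer $r>1/s$. Constants $C$ may depend on $r$ and on the quantities listed in Theorem~\ref{thm:free}, but not on $\gamma$. For a smooth vector-valued function on a bounded interval, define
\[
 [g]_I=\max_{1\le j\le r}|I|^j\sup_I\|g^{(j)}\|.
\]
Single points count as intervals, with seminorm zero. We use three elementary facts. First, $\Var_Ig\le[g]_I$. Second, $[g]_J\le(|J|/|I|)[g]_I$ for $J\subseteq I$. Third, if $[g]_I\le C$ and the first $r$ derivatives of $\Phi$ are bounded by $C$ on $g(I)$, the chain rule gives $[\Phi\circ g]_I\le C'[g]_I$. None of these involves the dimension.

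\begin{lemma}[Sublevel sets]\label{lem:sub}
If $g:I\to\R^d$ has $[g]_I\le A$, and $\tau>0$, then $\{\|g\|\le\tau\}$ is covered by at most $C(1+A/\tau)^{1/r}$ intervals $J\subseteq I$ with $[g]_J\le\tau/8$. Here $C$ depends only on $r$.
\end{lemma}

\begin{proof}
Cut $I$ into $\lceil(1+A/\tau)^{1/r}\rceil$ equal parts. On each part $I'$ we have $|I'|^r\|g^{(r)}\|\le\tau$. The Taylor polynomial $P$ of degree $r-1$ at its midpoint therefore satisfies $\|g-P\|\le\tau$ and $[g-P]_{I'}\le\tau$. The set $I'\cap\{\|P\|^2\le4\tau^2\}$ contains $I'\cap\{\|g\|\le\tau\}$ and consists of at most $2r$ intervals. On each such $J$, Markov's inequality (E3), applied to $\langle P,v\rangle$ for unit vectors $v$, gives $[P]_J\le C\tau$. Hence $[g]_J\le C\tau$, and it remains to cut $J$ into $\lceil8C\rceil$ equal parts.
\end{proof}

\subsection{Scale-free solvers}

Fix $S$ and a chord $I_0$, parametrized by arclength $t$. We follow the iteration without its stopping test, so the objects below depend on the $c_k$ but not on $\hat\gamma$.

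Suppose that on $I\subseteq I_0$ the first $k$ iterations are defined and select the same indices, and that $[B_k]_I\le1$. We call
\begin{itemize}
\item $(I,k,A)$ an \emph{arc} if $\sup_I\|g_k\|\le A$ and $[g_k]_I\le A$;
\item $(I,k,a)$ a \emph{chart} if $a/4\le\|g_k\|\le2a$ on $I$ and $[g_k]_I\le a$.
\end{itemize}
We refer to $k$ as the index and to $A$ or $a$ as the size. Gradients are bounded, so charts have size at most $C$. Every arc or chart of index $k$ that we construct is determined by $c_0,\dots,c_{k-1}$.

\begin{lemma}[From arcs to charts]\label{lem:refine}
The part of an arc $(I,k,A)$ where $\|g_k\|>\gamma/2$ is covered by finitely many charts $(J,k,a_J)$ with $J\subseteq I$, $\gamma\le a_J<2A$ and $\sum_Ja_J^s\le CA^s$.
\end{lemma}

\begin{proof}
For each $\tau\in\{\gamma,2\gamma,4\gamma,\dots\}$ below $2A$, apply Lemma~\ref{lem:sub} and keep the intervals that meet $\{\tau/2<\|g_k\|\le\tau\}$. On these, $3\tau/8\le\|g_k\|\le9\tau/8$, so they are charts of size $\tau$. Since $s>1/r$, we have $\sum_\tau C(A/\tau)^{1/r}\tau^s\le C'A^s$.
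\end{proof}

\begin{lemma}[One step]\label{lem:step}
A chart $(I,k,a)$ can be partitioned into arcs $(J,k+1,Ca)$ whose expected number over $c_k$ is at most $C$.
\end{lemma}

\begin{proof}
Differentiating $Dw_S^*=-\nabla^2F_S(w_S^*)^{-1}$ shows that $w_S^*$ has bounded derivatives of every positive order. Since $w_k=w_S^*(z-g_k)$,
\begin{equation}\label{eq:w}
 [w_k]_I\le C(|I|+a).
\end{equation}
Both $v_k$ and $\lambda_k/a$ are smooth functions of $g_k/a$, whose norm lies in $[\frac14,2]$. Hence $[X_k]_I\le C$ and $[h_j(X_k)]_I\le C$. By Banach's formula (E3), the equations $h_j(X_k)=c_k$ have at most $C$ solutions in expectation. Cut $I$ at these points, keeping each as a separate interval. On each resulting $J$ the selected index $i$ is constant, and
\[
 g_{k+1}=\lambda_k\Bigl(v_k+\int_0^1\nabla^2F_S(w_k+\theta\lambda_k\phi_i)\,\phi_i\,d\theta\Bigr),\qquad\phi_i=\phi_i(X_k).
\]
The chain and product rules bound $\sup_J\|g_{k+1}\|$ and $[g_{k+1}]_J$ by $Ca$, and $[B_{k+1}]_J$ by $C$. Cutting $J$ into $\lceil C\rceil$ equal parts makes the last seminorm at most $1$.
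\end{proof}

A finite family of arcs is \emph{complete} if each $t\in I_0$ lies in an arc of index $k$ for every $k$ up to and including the first with $\|g_k(t)\|\le\gamma/2$. Its \emph{cost} is $\sum(\gamma+A)^s$, summed over its arcs.

\begin{lemma}[Variation of the stopped residual]\label{lem:var}
If a complete family has cost $\Sigma$, then $\E_{\hat\gamma}\Var_{I_0}\xi\le C\gamma^{1-s}\Sigma$.
\end{lemma}

\begin{proof}
In every arc, cover $\{\|g_k\|\le\gamma\}$ using Lemma~\ref{lem:sub}. This gives at most $C\gamma^{-s}\Sigma$ intervals, on each of which the relevant $g_k$ has variation at most $\gamma/8$. By (E3), each contains at most $1/4$ solutions of $\|g_k\|=\hat\gamma$ in expectation. Cut $I_0$ at all these solutions and at all endpoints of the intervals.

Consider an open interval $J$ between consecutive cuts. Let $k$ be the least stopping index on $J$, attained at $t$. By completeness, $t$ lies in a covering interval of index $k$, which must contain $J$. Since $\|g_k\|$ never equals $\hat\gamma$ on $J$, it is below $\hat\gamma$ throughout $J$. By minimality of $k$, we get $\xi=g_k$ on $J$. Each $J$ thus contributes at most $\gamma/8$ to the variation. Each cut contributes at most $4\gamma$, because $\|\xi\|\le\gamma$.
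\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Since $g_0=\nabla F_S(0)+z$, the triple $(I_0,0,1+L_0+2R)$ is an arc. Apply Lemmas~\ref{lem:refine} and~\ref{lem:step} alternately. All sizes are at least $\gamma$, and each round multiplies the expected sum of $A^s$ by at most $C$. The arcs of index at most $N(\gamma)$ form a complete family of expected cost at most $C^{N(\gamma)+1}$. Apply Lemma~\ref{lem:var}, then Theorem~\ref{thm:transfer} with $V=C^{N(\gamma)+1}\gamma^{1-s}\ge\gamma$.
\end{proof}

\subsection{Programs}

\begin{proof}[Proof of Theorem~\ref{thm:prog}]
Fix a chord and one of the at most $3^T$ execution paths. Introduce a variable for each input coordinate and each computed value. With one extra variable $y$ per instruction, every instruction becomes at most two equations of degree at most three:
\begin{itemize}
\item $v=a/b$ becomes $vb=a$ and $by=1$;
\item $v=\sqrt a$ becomes $v^2=a$ and $v=y^2$;
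\item the branch $\pm a>0$ becomes $\pm ay^2=1$;
\item $v=\exp a$ and $v=\log a$ become $v=e^a$ and $a=e^v$.
\end{itemize}
The other instructions are already equations, and two more sign conditions restrict $t$ to the chord. The set of $t$ that follow the path is the projection of the solution set of this system, which has $O(T)$ variables. The same holds after adding an equation $\xi_j=c$ for a coordinate of the residual.

Let $K=2^{CT}$, or $K=2^{CT^2}$ if $\exp$ and $\log$ are allowed. Apply (E4) and sum over paths. The chord splits into at most $K$ intervals on which the path is constant, and hence $\xi$ is continuous. Also, every level set of $\xi_j$ has at most $K$ components. For all but countably many $c$ these components are points. Banach's formula then bounds the variation of $\xi_j$ inside the intervals by $2\gamma K$, and the jumps add at most $2\gamma K$. Apply Theorem~\ref{thm:transfer} with $V=4d\gamma K$, and use $d\le T$.
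\end{proof}

\section{Line-search solvers}\label{app:solvers}

\subsection{Convergence}

For gradient descent and Newton's method, write $p_k=-B_k^{-1}g_k$ with $B_k=\Id/\bar\eta$ and $B_k=\nabla^2F_S(w_k)$ respectively. These two methods need no auxiliary state in Definition~\ref{def:free}.

\begin{lemma}[Uniform rates]\label{lem:conv}
Let Assumption~\ref{a1} hold, with an $M_3$-Lipschitz Hessian. The following bounds are uniform in $S$, $z\in\Omega$ and $c_k\in[c_-,c_+]$. Only those for BFGS depend on $d$.
\begin{enumerate}
\item Gradient descent and normalized descent satisfy $\|g_{k+j}\|\le\sqrt\kappa\,\rho^j\|g_k\|$ for some $\rho<1$.
\item BFGS satisfies $\|g_k\|\le C(C/k)^{k/2}$ for $k\ge1$.
\item Newton's method converges linearly and satisfies $\|g_{k+1}\|\le C\|g_k\|^2$.
\item For all but normalized descent, $C^{-1}\Id\preceq B_k\preceq C\,\Id$ and $\alpha_k\ge1/C$.
\end{enumerate}
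\end{lemma}

\begin{proof}
Let $f^*=\min f$. The values $f(w_k)$ decrease, and $2\mu(f-f^*)\le\|\nabla f\|^2\le2L(f-f^*)$. Hence $\|g_{k+j}\|\le\sqrt\kappa\|g_k\|$, and gradients are bounded. A step along $-g_k$ of length at most $\|g_k\|/L$ passes \eqref{eq:armijo}. Both methods in item 1 therefore take steps of length at least $\|g_k\|/C$ and reduce $f$ by at least $\|g_k\|^2/C$. This proves item 1, and item 4 for gradient descent.

\emph{The BFGS potential.} Change coordinates linearly so that the Hessian at the minimizer is $\Id$. This preserves the iteration, with $B_0$ transformed accordingly, and puts the spectrum of every Hessian in $[1/\kappa,\kappa]$. Let $\hat p=p_k/\|p_k\|$ and
\[
 a_k=\hat p^\top B_k\hat p,\quad b_k=\|B_k\hat p-a_k\hat p\|,\quad D_k=a_k-1-\log a_k+b_k^2/a_k\ge0,\quad e_k=\|\bar H_k-\Id\|.
\]
The update \eqref{eq:bfgs} preserves positive definiteness and multiplies the determinant by $\hat p^\top\bar H_k\hat p/a_k$. So $\psi(B)=\operatorname{tr}B-\log\det B$, which is positive, satisfies
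\begin{equation}\label{eq:psi}
 \psi(B_{k+1})-\psi(B_k)=-\frac{a_k^2+b_k^2}{a_k}+\frac{\|\bar H_k\hat p\|^2}{\hat p^\top\bar H_k\hat p}-\log\frac{\hat p^\top\bar H_k\hat p}{a_k}\le-D_k+(1+\kappa)e_k .
\end{equation}

\emph{Linear convergence.} Since $e_k\le\kappa$, we get $\sum_{k<N}D_k\le CN$. At least half of the first $N$ steps thus have $D_k\le2C$. At these steps $a_k$, $1/a_k$ and $b_k$ are bounded. Every $\alpha\le a_k/\kappa$ passes \eqref{eq:armijo}, so $\alpha_k\ge\min\{1,a_k/(2\kappa)\}$. Each such step reduces $f$ by at least
\[
 c_-\alpha_ka_k\|g_k\|^2/(a_k^2+b_k^2)\ge\|g_k\|^2/C .
\]
Hence $f(w_k)-f^*$ decays geometrically. As $e_k\le C\sqrt{f(w_k)-f^*}$, we have $\sum_ke_k\le C$. Now \eqref{eq:psi} gives $\psi(B_k)\le C$ and $\sum_kD_k\le C$. The first bound proves item 4. With it, the second gives $\sum_k\theta_k^2\le C$, where $\theta_k^2=\|(B_k-\Id)\hat p\|^2=(a_k-1)^2+b_k^2$.

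\emph{Superlinear convergence.} On $[w_k,w_k+p_k]$ the Hessian is within $C\|g_k\|$ of $\Id$. Therefore
\[
 f(w_k+p_k)-f(w_k)\le\bigl(-a_k+\tfrac12+C\|g_k\|\bigr)\|p_k\|^2 .
\]
Since $c_+<\frac12$, the unit step is accepted when $\theta_k+\|g_k\|$ is below a positive constant. In that case $g_{k+1}=(\bar H_k-B_k)p_k$, so
\begin{equation}\label{eq:super}
 \|g_{k+1}\|\le C(\theta_k+\|g_k\|)\|g_k\|.
\end{equation}
Otherwise \eqref{eq:super} follows from $\|g_{k+1}\|\le C\|g_k\|$, after enlarging $C$. The factors $\theta_k+\|g_k\|$ have bounded sum of squares, and the arithmetic--geometric mean inequality gives item 2.

For Newton's method, $a_k$, $1/a_k$ and $b_k$ are bounded at every step, and $\theta_k\le C\|g_k\|$. The same estimates give items 3 and 4 without using $\psi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pos} for BFGS and Newton's method]
We check that all three solvers in the theorem are scale-free. By Lemma~\ref{lem:conv}, only boundedly many values of $\alpha$ are ever tried. With $\phi=-\alpha B^{-1}v$, Taylor's formula turns \eqref{eq:armijo} into $h_\alpha(X_k)\ge c_k$, where
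\[
 h_\alpha(X)=1+\frac1{v^\top\phi}\int_0^1(1-\theta)\,\phi^\top\nabla^2F_S(w+\theta\lambda\phi)\,\phi\,d\theta .
\]
In \eqref{eq:bfgs} we may replace $p_k$ by $\phi$, with $\bar H=\int_0^1\nabla^2F_S(w+\theta\lambda\phi)\,d\theta$. No formula divides by $\lambda$, and item 4 keeps every denominator away from zero. Assumption~\ref{a2} then gives the required derivative bounds.

For BFGS and Newton's method, $N(\gamma)=o(\log(1/\gamma))$. Apply Theorem~\ref{thm:free} with exponent $s/2$, and use $C_{s/2}^{N(\gamma)+1}\le C\gamma^{-s/2}$.
\end{proof}

\subsection{Gradient descent}

Let $q$ be the number of possible step sizes $\eta=\alpha\bar\eta$. Choose an integer $b$ with $\sqrt\kappa\rho^b\le1/32$, and put $\Lambda=(1+\bar\eta L)^b$. Choose the order $r>1/s$ of Appendix~\ref{app:count} so that
\begin{equation}\label{eq:r}
 (2\Lambda)^{1/r}\le2^{s/2}.
\end{equation}
We will choose an integer $m\ge3$ and then $\vartheta\in(0,1)$. Constants $C$ do not depend on either, and constants $C_m$ do not depend on $\vartheta$. Call a chart $(I,k,a)$ \emph{small} if $a\ge\gamma$ and $|I|+a\le\vartheta$.

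\begin{lemma}[A block of steps]\label{lem:block}
For suitable $m$ and $\vartheta$, every small chart $(I,k,a)$ yields arcs and successor charts with the following properties. Expectations are over $c_k,c_{k+1},\dots$.
\begin{enumerate}
\item Each $t\in I$ lies in arcs of all indices $k+1,\dots,k'$ for some $k'>k$. Either $\|g_{k'}(t)\|\le\gamma/2$, or $t$ lies in a successor of index $k'$.
\item The arcs have expected cost at most $C_ma^s$.
\item The successors are small, their sizes $a'$ are at most $a/2$, and $\E\sum(a')^s\le a^s/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Freezing the Hessian.} Fix $t_0\in I$, and put $H=\nabla^2F_S(w_k(t_0))$ and $\tau_0=2^{-m}a$. For a word $\nu=(\eta_1,\dots,\eta_j)$ of step sizes with $0\le j\le bm$, let $w^\nu(t)$ and $g^\nu(t)$ be the iterate and gradient reached from $w_k(t)$ by these steps. They are defined on all of $I$, whether or not the solver selects $\nu$. With $\bar H_i$ the mean Hessian over the $i$th of these steps,
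\[
 g^\nu=(\Id-\eta_j\bar H_j)\cdots(\Id-\eta_1\bar H_1)\,g_k .
\]
Put $P_\nu=\prod_i(\Id-\eta_iH)$, and write $\|g\|_I=\sup_I\|g\|+[g]_I$. Starting from \eqref{eq:w}, induction on $j$ with the chain and product rules gives
\[
 \|g^\nu\|_I\le C_ma,\qquad\|w^\nu-w_k(t_0)\|_I\le C_m\vartheta,\qquad\|\bar H_i-H\|_I\le C_m\vartheta .
\]
Replacing the factors one at a time gives $\|g^\nu-P_\nu g_k\|_I\le C_m\vartheta a$. Given $m$, choose $\vartheta$ so that
\begin{equation}\label{eq:frozen}
 \|g^\nu-P_\nu g_k\|_I\le\tau_0/16\qquad\text{for every }\nu .
\end{equation}

\emph{A common partition.} The factors of $P_\nu$ commute, so there are at most $(bm+1)^q$ distinct matrices $P_\nu$. Each has norm at most $\Lambda^m$. Consider the $O(m)$ levels $\tau=\tau_0,2\tau_0,4\tau_0,\dots$ that are at most $4\Lambda^ma$. For each matrix $P$ and each level $\tau$, cover $\{\|Pg_k\|\le\tau\}$ using Lemma~\ref{lem:sub}. Cut $I$ at all endpoints, and call the resulting intervals and cut points \emph{cells}. By \eqref{eq:r}, there are at most $Cm^{q+1}2^{ms/2}$ cells. If a cell $J$ meets $\{\|Pg_k\|\le\tau\}$, then $[Pg_k]_J\le\tau/8$.

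\emph{Running the solver in a cell.} Fix a cell $J$. We maintain a partition of $J$ into intervals, called \emph{pieces}, on each of which the solver has selected one word. Initially $J$ is one piece, with the empty word. For a piece with word $\nu$ of length $j$, let $\tau$ be the least level with $\|P_\nu g_k\|\le\tau$ at its midpoint. By \eqref{eq:frozen} and the construction of the cells,
\[
 [g^\nu]_J\le3\tau/16,\qquad\sup_J\|g^\nu\|\le19\tau/16 .
\]
In particular, the piece is an arc of index $k+j$ and size $2\tau$. If $\tau=\tau_0$, we \emph{retire} it.

Otherwise $\|P_\nu g_k\|>\tau/2$ at the midpoint, so $\|g^\nu\|\ge5\tau/16$ on $J$. On the piece, $g^\nu$ is the true gradient, and hence $\tau\le C$. As in Lemma~\ref{lem:step}, each test $h_\alpha(X_{k+j})$ has derivative at most $C/|J|$ on the piece. Note that the denominator is the length of the whole cell. The unretired pieces are disjoint and are determined before $c_{k+j}$ is used. By (E3), the equations $h_\alpha=c_{k+j}$ have at most $C$ solutions in expectation in all of these pieces together. Cut at the solutions, and advance every unretired piece by one step.

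Each step thus adds at most $C$ pieces in expectation. No piece retires at $j=0$, because $\|g_k\|\ge a/4>\tau_0$. Every piece has retired by $j=bm$. Indeed, Lemma~\ref{lem:conv} gives $\|g_{k+bm}\|\le2a\,32^{-m}\le\tau_0/8$, whereas an unretired piece has gradient norm at least $5\tau_0/8$. So a cell produces, in expectation, at most $Cm$ retired pieces and $Cm^2$ arcs. The arcs have size at most $8\Lambda^ma$, and $\gamma\le a$, which proves item 2.

\emph{Successors.} Apply Lemma~\ref{lem:refine} to each retired piece, and take the resulting charts as successors. This gives item 1. Their sizes lie between $\gamma$ and $4\tau_0\le a/2$, so they are small. Finally,
\[
 \E\sum(a')^s\le Cm^{q+1}2^{ms/2}\cdot Cm\cdot C\tau_0^s\le C'm^{q+2}2^{-ms/2}a^s .
\]
Choose $m$ so that the right side is at most $a^s/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pos} for gradient descent]
By Lemma~\ref{lem:conv}, there is $k_0$, independent of $\gamma$, with $\|g_{k_0}\|\le\vartheta/8$ on $\Omega$. Run the construction in the proof of Theorem~\ref{thm:free} until it produces charts of index $k_0$. Their sizes are at most $\vartheta/2$. Cutting them into intervals of length at most $\vartheta/2$ makes them small. So far, the expected cost of the arcs and the expected sum of $a^s$ over these charts are bounded independently of $\gamma$.

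Now apply Lemma~\ref{lem:block} repeatedly, conditioning on $c_0,\dots,c_{k-1}$ for each chart of index $k$. Sizes halve in each round and stay at least $\gamma$, so the process ends with a complete family. The expected sum of $a^s$ also halves in each round. The total expected cost is therefore bounded independently of $\gamma$. Lemma~\ref{lem:var} and Theorem~\ref{thm:transfer}, with $V=C\gamma^{1-s}$, finish the proof.
\end{proof}

\section{Normalized descent}\label{app:neg}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
\emph{The datasets.} All labels are $+1$. Both datasets have $x_i=\frac{5\mu n}{n-1}e_1$ for $i<n$, a vector of norm at most $1/20$. The last feature is $x=(e_1+e_2)/\sqrt2$ in $S$ and $0$ in $S'$. We work on the event $\|z\|<\mu/10$, which has probability $1-\pi_\sigma$. Put $\bar w=5e_1-z/\mu$, so that $\|\bar w-5e_1\|<1/10$.

On $B(0,10)$ the shared records have margin at most $\frac12$, so their losses are linear. Under $S'$, therefore,
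\begin{equation}\label{eq:iso}
 f(w)=\tfrac\mu2\|w-\bar w\|^2+\text{constant}
\end{equation}
on $B(0,10)$. On $U=B(5e_1,2)$ we have $\langle x,w\rangle\ge5/\sqrt2-2>\frac32$, so \eqref{eq:iso} also holds on $U$ under $S$. Both minimizers equal $\bar w$, which proves item 1.

\emph{The trajectory.} We have $g_0=-\mu(\bar w+b)$, where $b=x/(n\mu)$ under $S$ and $b=0$ under $S'$. Under $S'$, the first trial step reduces $f$ by $4\|g_0\|(1-2/\|\bar w\|)$, and the last factor exceeds $0.59$. Under $S$ this factor changes by $O(1/n)$. For $n\ge n_0$ the trial is accepted in both cases, and
\[
 w_1=4\frac{\bar w+b}{\|\bar w+b\|},\qquad0.8\le\|\bar w-w_1\|\le1.2 .
\]
The disc about $\bar w$ through $w_1$ lies inside $U$, and by convexity it is the whole sublevel set $\{f\le f(w_1)\}$. All later iterates stay in it and move along one line. Thus, for $k\ge2$,
\[
 w_k=w_1+\theta_kv,\qquad v=\frac{\bar w-w_1}{\|\bar w-w_1\|},
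\]
where $\theta_k$ is a signed sum of powers of two. It is positive because $f(w_k)<f(w_1)$.

\emph{Two analytic functions.} Under $S$, regard $\chi=\langle w_1/4,v\rangle$ and $D=\|\bar w\|-\|\bar w-w_1\|$ as functions of $\bar w$. Their formulas are real analytic on the connected set $\{\|\bar w\|>4\}$. On the ray through $b$ we have $\chi=1$ and $D=4$. At $\bar w=5e_1$, the vectors $w_1$ and $\bar w$ are not parallel, so $\chi<1$ and $D<4$. By (E5), both $\chi$ and $D$ have densities on our event.

\emph{Item 2.} Let $E$ be the set of vectors with rational norm. Under $S'$, $v$ is parallel to $w_1$, so $\|w_k\|=4+\theta_k$ and $w_k\in E$. Under $S$,
\[
 \|w_k\|^2=16+\theta_k^2+8\theta_k\chi .
\]
If any $w_k$ with $k\ge2$ lies in $E$, then $\chi$ is rational, which has probability zero. For $\gamma<\mu/2$ the solver stops at some $k\ge2$, since $\|g_0\|,\|g_1\|\ge0.8\mu$. The release therefore lies in $E$ with probability at least $1-\pi_\sigma$ under $S'$, and at most $\pi_\sigma$ under $S$.

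\emph{Item 3.} For $k\ge1$, every step of length at most $\|w_k-\bar w\|=\|g_k\|/\mu$ passes \eqref{eq:armijo}. So every step taken before stopping is longer than $\gamma/(4\mu)$. Let $h$ be the power of two in $[\gamma/(4\mu),\gamma/(2\mu))$. Then $\hat w=w_1+\hat\theta v$ with $\hat\theta\in h\mathbb Z$, and the final displacement is at most $4\beta h$. Define
\[
 E_h=\{w:\operatorname{dist}(\|w\|,h\mathbb Z)\le4\beta h\}.
\]
Under $S'$, the release lies in $E_h$ on our event.

Under $S$, the angle between $w_1$ and $v$ is $O(1/n)$. For $\theta\ge0$, the derivative of $\|w_1+\theta v\|-\theta$ lies in $[\chi-1,0]$, so it is $O(n^{-2})$. This function equals $D$ at $\theta=\|\bar w-w_1\|$, which is within $\gamma/\mu\le4h$ of $\hat\theta$. Hence
\[
 \|\hat w\|=\hat\theta+D+O(h/n^2).
\]
The release can thus lie in $E_h$ only if $\operatorname{dist}(D/h,\mathbb Z)\le8\beta+O(n^{-2})$. The law of $D$ does not depend on $\gamma$ or $\omega$. By (E5), the limiting probability of this condition is at most $16\beta+O(n^{-2})$. Adding $\pi_\sigma$ for the complement of our event proves item 3.
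\end{proof}

\begin{proof}[The operation count in Remark~\ref{rem:boundary}]
By convexity, the step lengths that pass \eqref{eq:armijo} form an interval starting at zero. The same step can therefore be found by doubling or halving the previous length. For $z\in\Omega$, the accepted length lies between $\|g_k\|/C$ and $2\|g_k\|/\mu$. So step $k\ge1$ needs at most $C+\bigl|\log_2(\|g_k\|/\|g_{k-1}\|)\bigr|$ trials. There are $O(\log(1/\gamma))$ steps, $\|g_k\|\le\sqrt\kappa\|g_{k-1}\|$, and $\|g_k\|>\gamma/2$ before stopping. The total number of trials is therefore $O(\log(1/\gamma))$.
\end{proof}

\section{External results}\label{app:ext}

Besides Kirszbraun's extension theorem and the area formula for Lipschitz maps, we use the following facts.

\begin{description}
\item[(E1) Slicing.] Let $\xi:\Omega\to\R^d$ be bounded and Borel. Let $I_{j,y}$ be the chord in direction $e_j$ through $y\in e_j^\perp$. If $\int\Var_{I_{j,y}}\xi\,dy<\infty$ for every $j$, then $\xi\in BV(\Omega)$. For continuous $p\ge0$,
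\[
 \int_\Omega p\,d|D\xi|\le\sum_j\int\Bigl(\sup_{I_{j,y}}p\Bigr)\Var_{I_{j,y}}\xi\,dy .
\]
If $\xi$ agrees with a Lipschitz map on a measurable set, then almost everywhere on that set the derivative of the Lipschitz map equals the density $\nabla\xi$ of the absolutely continuous part of $D\xi$. See \citet[Sections~3.7 and~3.11]{afp}.

\item[(E2) Maximal inequality.] For a finite measure $\nu$ on $\R^d$, the set of $x$ with $\sup_\varrho\nu(B(x,\varrho))/|B(x,\varrho)|>\lambda$ has volume at most $Cd\,\nu(\R^d)/\lambda$, with $C$ absolute. \citet{ss} prove this for integrable functions. For open balls, mollification and Fatou's lemma extend it to measures.

\item[(E3) Three classical estimates.] Banach's formula states that $\Var_Ih=\int\#\{t\in I:h(t)=c\}\,dc$ for continuous real $h$. Markov's inequality states that $|I|\sup_I|P'|\le2k^2\sup_I|P|$ for real polynomials of degree $k$. Gaussian concentration gives $\Pr[\|Z\|>\sigma(\sqrt d+u)]\le e^{-u^2/2}$.

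\item[(E4) Connected components.] The solution set in $\R^k$ of a system of polynomial equations of degree at most three has at most $3\cdot5^{k-1}$ components \citep{milnor}. If the polynomials may also involve the exponentials of the coordinates, Khovanskii's bound gives at most $2^{Ck^2}$ components \citep[Section~3]{gv}.

\item[(E5) Densities.] A nonconstant real analytic function on a connected open set has nonzero gradient almost everywhere, so it maps absolutely continuous laws to absolutely continuous laws. If a real random variable $D$ has a density, then $D/h$ modulo $1$ converges in law to the uniform distribution as $h\to0$, by the Riemann--Lebesgue lemma.
\end{description}

\end{document}
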